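# A Sampling Barrier for Leverage-Based Tensor Decomposition from Random Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical polyadic decomposition of a $(d+1)$-way tensor is commonly fit by alternating least squares (ALS), and each subproblem can be sketched by sampling $s$ rows. For small $\epsilon$, Larsen and Kolda obtain an $\epsilon$-accurate solve at rank $r$ from $O(r^d/\epsilon)$ rows. Exact leverage score samplers have since reduced this to $O(r/\epsilon)$. We show that the exponent $d$ returns when the solves are iterated with fresh samples from a random initial guess.

Fix $d\ge2$ and $\eta>0$, and let $r$ be large. We construct a dense, noiseless, orthogonally decomposable tensor of rank $r$ on which sketched ALS, with high probability, has negative fit for any prescribed polynomial number of iterations whenever $r^{1+\eta}\le s\le r^{d-\eta}$. This holds for uniform, product, hybrid, and exact leverage score sampling, even though every solve is $(3r/s)$-accurate. If the tensor has $r/\epsilon$ components, with $1/\epsilon$ polynomially bounded in $r$, the range extends to $s\le(r/\epsilon)^d r^{-\eta}$. When $1/\epsilon$ is a sufficiently large power of $r$, unsketched ALS is nearly optimal after $O(\log\log r)$ iterations from the same initial guess.

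## 1. Introduction

The canonical polyadic (CP) decomposition approximates a tensor by a sum of $r$ rank-one tensors. The standard algorithm, CP-ALS, updates one factor matrix at a time by solving a very tall least squares problem. For large tensors it is attractive to keep only a random sample of the rows, as in the CP-ARLS-LEV method of Larsen and Kolda [15].

In this work, we ask how far the number of sampled rows can be reduced. For one subproblem, the answer is known. We consider the whole iteration, for which the answer turns out to be very different.

### 1.1. CP least squares problem

Let $\mathcal X$ be a $(d+1)$-way tensor of size $n\times\cdots\times n$, and let $N=n^d$. With $d$ factor matrices fixed, CP-ALS and its sketched version solve, respectively,

$$
\min_B\|ZB^\top-X^\top\|_F^2
\qquad\text{and}\qquad
\min_B\|\Omega ZB^\top-\Omega X^\top\|_F^2 .
$$

Here $Z\in\mathbb R^{N\times r}$ is the Khatri–Rao product (KRP) of the fixed factors, $X$ is an unfolding of $\mathcal X$, and $\Omega$ selects and reweights $s$ rows. A solve is *$\epsilon$-accurate* if its squared residual in the first problem is at most $1+\epsilon$ times the minimum.

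### 1.2. Related work

Row sampling for CP-ALS was studied by Cheng et al. [7] and by Battaglino, Ballard, and Kolda [3]. Larsen and Kolda [15] sample by products of the factors' leverage scores and prove that $s=O(r^d/\epsilon)$ suffices for small $\epsilon$. They ask how $s$ should best be chosen. They also propose including high-probability rows deterministically, a hybrid scheme analyzed further in [11, 16].

Malik [18] removed the exponential dependence on $d$ from the cost of a solve. Bharadwaj et al. [5] sample efficiently from the exact leverage scores of $Z$, so that $s=O(r\log r+r/\epsilon)$ suffices. The term $r/\epsilon$ is necessary for general sampled regression [6]. Fakih, Grigori, and Pierce [9] instead choose one fixed sample from the tensor itself. All of these bounds concern a single solve. Aggour, Gittens, and Yener [1] study the iteration and enlarge the sketch adaptively.

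For orthogonally decomposable tensors, Hu et al. [13] prove fast local convergence of unsketched CP-ALS. Sharan and Valiant [23] analyze the randomly initialized tensor power method, and Wang et al. [24] give sufficient sketch sizes for the power method.

The principle behind our lower bound is that noise can overwhelm the weak signal available at a random start. It is familiar from tensor PCA [22] and online stochastic gradient descent [4]. Wu and Zhou [25] prove a related lower bound for power iteration on overcomplete tensors. Those works follow a single vector. Here $r$ columns interact through an inverse Gram matrix, the data are noiseless, and the algorithm creates the noise by sampling from a distribution that depends on its iterates. We know of no earlier lower bound superlinear in $r$ for ALS with exact leverage score sampling.

### 1.3. Our contributions

All results are for fixed $d\ge2$ and large $r$, with $s$ fresh samples per solve.

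- We construct a tensor of rank exactly $r$ on which randomly initialized sketched ALS stays worse than the zero model for polynomially many iterations, for every $s\in[r^{1+\eta},r^{d-\eta}]$. Hybrid sampling and exact leverage scores do not help. See Theorem 3.1.
- For a tensor with $R=r/\epsilon\le\mathrm{poly}(r)$ components, the same theorem applies up to $s=(r/\epsilon)^d r^{-\eta}$.
- We show that sampling is the cause. If $R$ is a large enough power of $r$, CP-ALS succeeds from the same random starts (Theorem 3.2). For $R=r$ a power of two, we give a special start from which CP-ALS is exact after one outer iteration while sketched ALS stalls (Proposition 3.3).

## 2. Background on sketched alternating least squares

We number the solves $t=1,2,\dots$, so an outer iteration consists of $d+1$ solves. Solve $t$ computes $A_t\in\mathbb R^{n\times r}$ from $A_{t-1},\dots,A_{t-d}$. The initial guess is $A_{1-d},\dots,A_0$. The model after solve $t$ is $\mathcal M_t$, and its *fit* is $1-\|\mathcal X-\mathcal M_t\|/\|\mathcal X\|$.

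Each sketched solve draws $s$ rows independently from a distribution $p$ and scales row $i$ by $(sp_i)^{-1/2}$. Combining repeated rows does not change the solution.

**Definition 2.1 (Sampling rules).** We consider four rules.

- *Uniform:* $p_i=1/N$.
- *Product* [15]: each of the $d$ indices is drawn independently, proportionally to the leverage scores of its factor matrix.
- *Hybrid* [15]: as in the product rule, except that rows with $p_i>1/s$ are included deterministically.
- *Exact* [5]: $p$ is proportional to the leverage scores of $Z$.

**Definition 2.2 (Random starts).** In the *Gaussian start*, the initial factors have independent standard normal entries. In the *range finder start* [10], each initial factor is the corresponding unfolding of $\mathcal X$ times an independent Gaussian matrix.

The first is the default in [15]. A subsampled form of the second is proposed there as an improvement.

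## 3. A tensor on which sketched ALS stalls

### 3.1. Construction and main theorem

A matrix $U\in\{\pm1\}^{n\times R}$ has *strength* $k$ if any $k$ entries of a uniformly random row are independent uniform signs. For fixed $k$, such matrices exist with $n=O(R^k)$ [2]. Stacking copies increases $n$ without changing the strength. Let $u_1,\dots,u_R$ be the columns of $U$, and define

$$
\mathcal X=\sum_{a=1}^R u_a^{\otimes(d+1)} .
$$

The components are orthogonal and have equal weights, and the true factor matrices have constant leverage scores. The smallest relative squared error at rank $r\le R$ is $1-r/R$. It is attained by keeping $r$ components, and the Eckart–Young theorem applied to an unfolding shows that it cannot be beaten.

**Theorem 3.1 (Sampling barrier).** *Fix integers $d\ge2$ and $K\ge1$, and fix $\eta\in(0,1)$. There is a constant $c_0$ such that the following holds for all sufficiently large $r$. Let $r\le R\le r^K$, let $U$ have strength $c_0$ and $n\ge R^{c_0}$ rows, and let*

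$$
r^{1+\eta}\le s\le R^d/r^{\eta}.
$$

*Run sketched ALS at rank $r$ on $\mathcal X$, using any rule of Definition 2.1 and either start of Definition 2.2. With probability at least $1-r^{-K}$, the following hold for every solve $t\le r^K$.*

1. *The fit is negative. More precisely,*
$$
1+\frac r{2s}\le\frac{\|\mathcal X-\mathcal M_t\|^2}{\|\mathcal X\|^2}\le1+\frac{2r}s .
$$
2. *The solve is $(3r/s)$-accurate.*
3. *The cosine between any column of $A_t$ and any $u_a$ is at most $r^{-\eta/4}$ in absolute value.*

The proof is in Appendix A.

For $R=r$, an exact decomposition exists, yet reducing the sample size of [15] to $r^{d-\eta}$ prevents the algorithm from finding a single component. For $R=r/\epsilon$, every iterate has squared error more than $1+\epsilon$ times the optimum. This happens with almost $(r/\epsilon)^d$ samples per solve, whereas $O(r\log r+r/\epsilon)$ exact leverage samples make one solve $\epsilon$-accurate.

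### 3.2. Comparison with unsketched ALS

**Theorem 3.2.** *There is a constant $K_d$, depending only on $d$, with the following property. In the setting of Theorem 3.1, suppose also that $R\ge r^{K_d}$. From either random start, with probability $1-o(1)$ as $r\to\infty$, CP-ALS satisfies*

$$
\frac{\|\mathcal X-\mathcal M_t\|^2}{\|\mathcal X\|^2}\le1-(1-o(1))\frac rR
\qquad\text{for all }t\ge T,\quad\text{where }T=O(\log\log R).
$$

The proof is in Appendix B.

For $R=r$ we use a special start. Let $r=2m$ be a power of two, and let $H$ be the symmetric Sylvester–Hadamard matrix of order $m$. Set $A_t=UC_t$, where

$$
C_{-1}=\frac1{\sqrt m}\begin{bmatrix}H&0\\0&H\end{bmatrix},\qquad
C_0=\frac1{\sqrt{m+1}}\begin{bmatrix}I&H\\-H&I\end{bmatrix},
\tag{3.1}
$$

and any earlier $C_t$ has independent uniform entries $\pm r^{-1/2}$. No initial column has cosine larger than $\sqrt{2/r}$ with a true component.

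**Proposition 3.3.** *For $R=r$ a power of two, Theorem 3.1 also holds for the start (3.1). From this start, CP-ALS has fit $1$ after one outer iteration.*

*Proof.* Appendix A covers this start. For CP-ALS, write $\circ$ for the entrywise product. The update is $C_t=P_tG_t^{-1}$, where

$$
P_t=C_{t-1}\circ\cdots\circ C_{t-d},\qquad G_t=(C_{t-1}^\top C_{t-1})\circ\cdots\circ(C_{t-d}^\top C_{t-d}).
$$

The matrix $C_0$ is orthogonal, $C_{-1}\circ C_0$ is diagonal, and no initial matrix has a zero on its diagonal. Hence $C_1$ is diagonal and nonsingular. Since $C_1$ enters both products for $2\le t\le d+1$, these $C_t$ are diagonal and nonsingular too. At solve $d+1$, the KRP is the true one up to column scaling, so the residual is zero. ∎

### 3.3. Why the exponent is $d$

This subsection is informal. A random unit vector in the span of the components has cosine about $R^{-1/2}$ with each of them. An exact update multiplies $d$ such cosines, which gives a signal of size $R^{-d/2}$. CP-ALS loses nothing from this small size, because columns can be rescaled.

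Sampling adds noise of size $s^{-1/2}$ to each coefficient. This is negligible relative to the residual, so the solve is accurate. It exceeds the signal when $s\ll R^d$, so the new factor is again nearly random. The main work in the proof is to show that the small surviving signal does not accumulate, either in a few entries or as correlation between columns.

## 4. Conclusions

The factor $r^d$ in [15] arises from overestimating leverage scores, and better samplers remove it from the guarantee for one solve. We have shown that the same exponent is a barrier for the randomly initialized iteration, for a reason that exact leverage scores do not address.

Several questions remain. Our tensor is dense, our results are asymptotic, and we do not treat $s<r^{1+\eta}$. We do not prove that sketched ALS succeeds once $s\gg R^d$, or that CP-ALS succeeds from a Gaussian start when $R=r$. The barrier also says nothing against warm starts, reused samples [9], growing sketches [1], or a preliminary Tucker compression [17]. It suggests that these are the places to look for an end-to-end guarantee with fewer samples.

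## Appendix A. Proof of Theorem 3.1

As in [15], we separate a deterministic argument under structural conditions from the proof that the conditions hold. Here the conditions concern the iterates and are proved by induction on $t$.

### A.1. Notation and tools

We write $\|F\|$ for the spectral norm and $|F|_\infty$ for the largest absolute entry. The largest Euclidean norms of a column and of a row are $\operatorname{col}(F)$ and $\operatorname{row}(F)$. We use two standard inequalities [12, §5.5]:

$$
\|F\circ F'\|\le\operatorname{col}(F)\operatorname{row}(F'),\qquad
\|F\circ W\|\le\|F\|\ \text{ if }W\succeq0\text{ has unit diagonal}.
\tag{A.1}
$$

**Scales.** Define

$$
\sigma=\sqrt{s/R},\quad \rho=\sqrt{r/R},\quad \alpha=\sqrt{r/s},\quad \theta=\sqrt{s/R^d},
$$

$$
\nu=r^{-1/2}+\alpha^{3/2},\quad \delta=r^{-1/2}+\alpha,\quad \gamma=r^{-1/2}+\alpha^{1/2}+\theta,\quad \mu=\rho\nu .
$$

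Then $R^{-1/2}\le\mu\le\nu\le\delta\le\gamma\le3r^{-\eta/4}$. From $\sigma\alpha=\rho$, $\sigma R^{-(d-1)/2}=\theta$, and $\theta\alpha\le r^{-1/2}$, we get

$$
\sigma\mu^{d-1}\le2^d\gamma,\qquad \gamma\delta\le3\nu,\qquad \delta^2\le2\gamma\nu .
\tag{A.2}
$$

Put $h=\lceil5/\eta\rceil$, $k_0=d^{h+1}$, $L=r^\kappa$, and $\chi=L^{2d+5}\nu$. The letter $c$ denotes a constant that may change between occurrences. As an exponent of $L$, it depends only on $d$ and $\eta$.

We first choose $\kappa>0$ so small that each quantity $L^c\gamma$ below is at most $r^{-\eta/5}$ for large $r$. We then choose a large even integer $q$, then $c_0\ge2q$, and finally take $r$ large.

**Moment bounds.** We use a moment version of stochastic domination [8]. Write $Y\lesssim B$ if, for all fixed $p\ge2$ and $\zeta>0$, we have $(\mathbb E\|Y\|^p)^{1/p}\le r^\zeta B$ once $q$ and then $r$ are large enough. All such bounds are uniform in their indices.

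This relation respects sums, products, and maxima over polynomially many terms. By Markov's inequality it gives $\|Y\|\le L^{1/4}B$ *with overwhelming probability*, meaning with failure probability below any prescribed power of $1/r$. Only finitely many types of bound are used, so one fixed $q$ suffices.

Let $Y_1,\dots,Y_m$ be martingale differences with at most $R$ rows and columns, and set

$$
\mathsf v=\Big\|\sum_u\mathbb E_{u-1}Y_uY_u^\top\Big\|+\Big\|\sum_u\mathbb E_{u-1}Y_u^\top Y_u\Big\| .
$$

The noncommutative Burkholder inequality [14], after comparing Schatten and spectral norms, gives for $p\ge2$

$$
\Big(\mathbb E\Big\|\sum_uY_u\Big\|^p\Big)^{1/p}\le c_pR^{1/p}\Big[\Big(\sum_u\mathbb E\|Y_u\|^p\Big)^{1/p}+(\mathbb E\,\mathsf v^{p/2})^{1/p}\Big].
$$

For $m\le\mathrm{poly}(r)$, this has two consequences:

- **(M1)** If $Y_u\lesssim B$ and $\mathsf v\lesssim B^2$, then $\sum_uY_u\lesssim B$.
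- **(M2)** If $Y_u\lesssim B$, then $\sum_uY_u\lesssim\sqrt m\,B$.

**One solve.** Rescaling columns changes neither the sampling distributions nor the models, provided that the sketched systems have full column rank, as we will show. We therefore scale each column of $A_t$ to have mean square one. Define

$$
C_t=U^\top A_t/n,\quad W_t=A_t^\top A_t/n,\quad P_t=C_{t-1}\circ\cdots\circ C_{t-d},\quad G_t=W_{t-1}\circ\cdots\circ W_{t-d}.
$$

Fix a solve and drop the subscript $t$. Let $\bar{\mathbb E}$ and $\|\cdot\|_q$ refer to the uniform distribution on rows. For the row with multi-index $(i_1,\dots,i_d)$, let $z\in\mathbb R^r$ be the row of $Z$. Let $x\in\{\pm1\}^R$ be the entrywise product of rows $i_1,\dots,i_d$ of $U$. The corresponding fiber of $\mathcal X$ is $Ux$. Moreover, $\bar{\mathbb E}zz^\top=G$ and $\bar{\mathbb E}xz^\top=P$. Put

$$
y=G^{-1}z,\qquad b=x-Py,\qquad \ell=z^\top y .
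$$

Then $\bar{\mathbb E}by^\top=0$ and $\bar{\mathbb E}bb^\top\preceq I$.

Let $\pi=Np$ be the sampling density, using the product density for the hybrid rule. We analyze a modified algorithm that samples from

$$
\pi'=\max(\pi,\tfrac12)\big/\bar{\mathbb E}\max(\pi,\tfrac12)
$$

and uses weights $w=1/\pi'\le3$. Lemma A.2 couples it to the original algorithm. For a sampled row, $\mathbb E[wf]=\bar{\mathbb E}f$.

Index the samples by $u\le s$, and define

$$
\xi=\frac1{\sqrt s}\sum_uw_ub_uy_u^\top,\qquad \Gamma=\frac{\xi}{\sqrt R},\qquad \Lambda=\frac1s\sum_uw_uz_uy_u^\top-I,\qquad S=\sigma PG^{-1}.
$$

If $\|\Lambda\|<1$, the sketched normal equations have the unique solution $U\hat B$, where

$$
\sigma\hat B=S+\Gamma(I+\Lambda)^{-1}.
\tag{A.3}
$$

We call $S$ the signal and $\Gamma$ the noise. For $t\le0$, set $\xi_t=\sqrt R\,C_t$.

### A.2. Properties of the signal under structural conditions

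Call a factor $A$ *regular* if it has the following two properties.

- **(R1)** $\|f\|_q\le2q\|f\|_2$ for every entrywise polynomial $f$ of degree at most two in the columns of $U$ and $A$.
- **(R2)** $\bar{\mathbb E}f^2g^2\le1+2(\bar{\mathbb E}fg)^2+1/r$ for all $f,g\in\operatorname{range}(A)$ with $\|f\|_2=\|g\|_2=1$.

Every factor whose columns lie in $\operatorname{range}(U)$ is regular. Indeed, $U$ has strength $2q$, so (R1) follows from the hypercontractive inequality $\|f\|_q\le(q-1)\|f\|_2$ for quadratic polynomials in independent signs [20, Ch. 9]. Property (R2) is a direct fourth moment calculation.

A *monomial* is an entrywise product of powers $\xi_t^{\circ k_t}$. The empty product is the all-ones matrix. Let $\mathsf p_{1-d},\dots,\mathsf p_0$ be the standard basis of $\mathbb F_2^d$, and set $\mathsf p_t=\mathsf p_{t-1}+\dots+\mathsf p_{t-d}$ for $t\ge1$. This sequence has period $d+1$, and $\mathsf p_1$ is the all-ones vector, so no $\mathsf p_t$ is zero. The *parity* of a monomial is $\sum_tk_t\mathsf p_t$. Let $m_k$ be the $k$th moment of a standard normal variable.

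The first structural condition concerns the initial guess.

- **(SC0)** If $\Pi,\Pi'$ are monomials of degree at most $k_0$ in $\xi_{1-d},\dots,\xi_0$ with the same nonzero parity, then $\|\Pi\|\le L\sqrt R$, and $|(\Pi^\top\Pi')_{ij}|\le L\sqrt R$ for $i\ne j$.

The conditions at time $t$ are as follows.

- **(SC1)** $A_t$ is regular, $|\xi_t|_\infty\le L$, $|C_t|_\infty\le8L\mu$, and $\operatorname{row}(C_t)\le8L\rho$.
- **(SC2)** $\|W_t\|\le L^{2d+2}$, and $W_t-I=J_t+J_t'$ with $|J_t|_\infty\le L^2\nu$ and $\operatorname{col}(J_t')\le L^{2d+6}\delta$.
- **(SC3)** If $t\ge0$, then $\|G_{t+1}-I\|\le1/10$.
- **(SC4)** If $t\ge1$, then $C_t=(\Gamma_t+\sigma P_t+E_t)D_t$, where $\operatorname{col}(E_t)\le2L\delta$ and $D_t$ is diagonal with diagonal entries in $[1/2,2]$.
- **(SC5)** If $t\ge1$, then for all monomials $F,F'$ of degree at most $k_0$ in $\xi_{1-d},\dots,\xi_{t-1}$, all $0\le k,l\le k_0$, and all $i\ne j$,
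$$
\|F\circ\xi_t^{\circ k}-m_kF\|\le L^{k_0+1}\sqrt{Rr}\,\chi,\qquad
\Big|\sum_aF_{ai}F'_{aj}\big(\xi_t(a,i)^k\xi_t(a,j)^l-m_km_l\big)\Big|\le L^{2k_0+1}R\chi .
$$

We say that solve $t$ has a *good past* if (SC0) holds and (SC1)–(SC5) hold at all earlier times.

**Lemma A.1.** *If solve $t$ has a good past, then $\operatorname{col}(G-I)\le2L^{2d+4}\nu$, and*

$$
|S|_\infty\le\mu,\quad \operatorname{row}(S)\le\rho,\quad \operatorname{col}(S)\le L^c\gamma,\quad \|S\|\le cL^d,
$$

$$
\operatorname{col}(S-\sigma P)\le\delta,\qquad |(S^\top S)_{ij}|\le\nu\quad(i\ne j).
$$

*Proof.* **Gram matrix.** The matrix $G-I$ is the entrywise product of the matrices $W_{t-k}-I$, whose entries lie in $[-1,1]$. Keeping two factors and using (SC2) and (A.2),

$$
\operatorname{col}(G-I)\le|J_{t-1}|_\infty\operatorname{col}(W_{t-2}-I)+\operatorname{col}(J'_{t-1})\,|W_{t-2}-I|_\infty\le L^{2d+4}\nu+L^c\delta^2\le2L^{2d+4}\nu .
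$$

By (SC3), $\operatorname{col}(G^{-1}-I)\le2\operatorname{col}(G-I)$.

**Monomials.** Let $\Pi,\Pi'$ be monomials of degree at most $k_0$ in $\xi_{1-d},\dots,\xi_{t-1}$ with the same nonzero parity. We claim that

$$
\|\Pi\|\le L^c\sqrt{Rr}\,\nu,\qquad |(\Pi^\top\Pi')_{ij}|\le L^cR\nu\quad(i\ne j).
\tag{A.4}
$$

Use (SC5) to replace the powers of the latest matrix that occurs by Gaussian moments. An odd exponent makes the main term vanish. If the exponents are even, the remaining monomials keep their parity. After at most $2k_0$ replacements, either the main term has vanished or (SC0) applies. This proves (A.4).

**Unrolling the iteration.** For $t'\le0$, put $C_{t'}^{(j)}=C_{t'}$ for all $j$. For $1\le t'<t$, put

$$
C_{t'}^{(0)}=\Gamma_{t'}D_{t'},\qquad C_{t'}^{(j+1)}=\big(\Gamma_{t'}+\sigma\,C^{(j)}_{t'-1}\circ\cdots\circ C^{(j)}_{t'-d}\big)D_{t'} .
$$

We have $|\Gamma_{t'}|_\infty\le L\mu$ and $\operatorname{row}(\Gamma_{t'})\le L\rho$. By (A.2) and induction on $j$, all these matrices have entries at most $8L\mu$ and row norms at most $8L\rho$.

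Let $\Delta_j=\max_{t'<t}\operatorname{col}(C_{t'}-C_{t'}^{(j)})$. Then $\Delta_0\le3L$. Telescoping the product in (SC4) gives

$$
\Delta_{j+1}\le4L\delta+2d\sigma(8L\mu)^{d-1}\Delta_j\le4L\delta+r^{-\eta/5}\Delta_j .
$$

Hence $\Delta_h\le9L\delta$.

Set $\bar S=\sigma\,C^{(h)}_{t-1}\circ\cdots\circ C^{(h)}_{t-d}$. Expanding it gives $\theta R^{-1/2}$ times a sum of boundedly many terms $\Pi D$. In each term, $D$ is a bounded diagonal matrix and $\Pi$ is a monomial of degree at most $k_0$ and parity $\mathsf p_t\ne0$. Since $\theta\sqrt r\,\nu=\sigma R^{-(d-2)/2}\mu\le\sigma\mu^{d-1}$, (SC1) and (A.4) give

$$
\operatorname{col}(\bar S)\le L^c\gamma,\qquad \|\bar S\|\le L^c\gamma,\qquad |(\bar S^\top\bar S)_{ij}|\le L^c\gamma\nu\quad(i\ne j).
$$

**The signal.** Telescoping once more, and using (A.1) for the spectral norm,

$$
\operatorname{col}(\sigma P-\bar S)\le cL^d\gamma\delta,\qquad
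\|\sigma P-\bar S\|\le cL^d\sigma\delta\rho\mu^{d-2}\le cL^d\gamma\delta/\nu .
$$

Thus $\|\sigma P\|\le L^c\gamma\delta/\nu$. Also $\|\sigma P\|\le cL^d$ by (A.2), which bounds $\|S\|$. Next,

$$
\operatorname{col}(S-\sigma P)\le\|\sigma P\|\operatorname{col}(G^{-1}-I)\le L^c\gamma\delta\le\delta .
$$

It follows that $\operatorname{col}(S-\bar S)\le L^c\gamma\delta\le L^c\nu$. Therefore $\operatorname{col}(S)\le L^c\gamma$, and the off-diagonal entries of $S^\top S$ are at most $L^c\gamma\nu\le\nu$.

Finally, (SC1) gives $\operatorname{row}(\sigma P)\le L^c\gamma\rho$, which bounds $\operatorname{row}(S)$. It also gives

$$
|S|_\infty\le\sigma(8L\mu)^d+\operatorname{row}(\sigma P)\operatorname{col}(G^{-1}-I)\le L^c\gamma\mu\le\mu .\qquad∎
$$

### A.3. Properties of the sampling noise

Throughout this subsection we condition on a good past. By Minkowski's inequality, (R1) tensorizes across modes. Thus $\|f\|_q\le(2q)^d\|f\|_2$ for every polynomial $f$ of degree at most two in the entries of $x$ and $z$.

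**Lemma A.2.** *The functions $\ell/r-1$, $\pi-1$, $w-1$, and $b_a^2-1$ have $L^{q/d}$ norm at most $c\chi$. The original and modified solves can be coupled to agree with overwhelming probability.*

*Proof.* We have $\bar{\mathbb E}\|z\|^2=r$. By (R2) and (SC2), the variance of $\|z\|^2$ is at most

$$
\sum_{i,j}\Big[\prod_k\big(1+2W_{t-k}(i,j)^2+1/r\big)-1\Big]\le c\Big(r+\sum_k\|W_{t-k}\|_F^2\Big)\le crL^{2d+2}.
$$

The difference $\ell-\|z\|^2$ equals $z^\top(G^{-1}-I)z$. Diagonalizing bounds its $L^2$ norm by $c$ times the nuclear norm of $G^{-1}-I$, which is at most $r\operatorname{col}(G^{-1}-I)$. With Lemma A.1, this proves the bound for $\ell/r$. It also covers the exact rule, for which $\pi=\ell/r$.

For the product rule, $\pi$ is a product of $d$ functions $r_k^{-1}\sum_jf_j^2$. Here the $f_j$ form an orthonormal basis of $\operatorname{range}(A_{t-k})$, whose dimension is $r_k\ge r/\|W_{t-k}\|$. By (R2), each function has mean one and variance at most $2/r_k+1/r\le3L^{2d+2}/r$. Now (R1) bounds $\pi-1$. The uniform rule is trivial.

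The bound for $w$ follows because $|\max(\pi,\frac12)-1|\le|\pi-1|$ and $\pi'\ge1/3$. The bound for $b_a$ follows from $x_a^2=1$ and $\operatorname{row}(P)\le\chi$.

The set $\{\pi<1/2\}$ has uniform measure at most $(c\chi)^{q/d}$. We can therefore couple draws from $\pi$ and $\pi'$ so that all $s$ pairs agree and avoid this set, except with probability $cs(c\chi)^{q/d}$. On that event the weights differ by a common factor, so the solutions coincide.

Lastly, $\max_ip_i\le\|\pi\|_2/\sqrt N\le1/s$. So the hybrid rule includes no row deterministically and equals the product rule. ∎

Since $\|\pi'\|_2\le2$, Cauchy–Schwarz transfers moment bounds from uniform rows to sampled rows. In particular, for a fixed vector $v$, each of $\langle b,v\rangle$, $\langle y,v\rangle$, and $\langle z,v\rangle$ has $L^{q/2}$ norm at most $c\|v\|$. Hence $b\lesssim\sqrt R$ and $y,z\lesssim\sqrt r$.

**Lemma A.3.** *We have $\Gamma\lesssim1$ and $\Lambda\lesssim\alpha$. For each fixed $v$, we have $|v^\top\xi|_\infty\lesssim\|v\|$. Moreover, $|\Gamma\Lambda|_\infty\lesssim\mu$.*

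*Proof.* The summands of $\Gamma$ are centered and $\lesssim\alpha$, with $\mathsf v\le c$. Those of $\Lambda$, namely $(w_uz_uy_u^\top-I)/s$, are centered and $\lesssim\alpha^2$, with $\mathsf v\le c\alpha^2$. So (M1) gives the first two bounds, and (M2) gives the third.

For the last bound, write

$$
(\Gamma\Lambda)_{aj}=\frac1{s\sqrt{Rs}}\sum_{u,u'}\langle f_u,g_{u'}\rangle,\qquad f=wb_ay,\quad g=wy_jz-e_j .
$$

Both $f$ and $g$ are centered, and their partial sums are $\lesssim\sqrt{sr}$. Grouped by the larger index, the terms with $u\ne u'$ form a martingale with differences $\lesssim\sqrt{sr}$. Their sum is therefore $\lesssim s\sqrt r$.

A diagonal term equals $wb_ay_j(w\ell-1)\lesssim r$. Since $\bar{\mathbb E}b_ay_j=0$, its mean is $\bar{\mathbb E}[b_ay_j(w\ell-r)]=O(r\chi)$. So the diagonal sum is $\lesssim r\sqrt s+sr\chi$. Altogether,

$$
(\Gamma\Lambda)_{aj}\lesssim\alpha R^{-1/2}+\rho\alpha\chi\le2\mu .\qquad∎
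$$

**Lemma A.4.** *Let $\Sigma=\mathbb E\,\Gamma^\top\Gamma$. Then $\operatorname{col}(\Sigma-I)\le c\chi$. For every fixed $F\in\mathbb R^{r\times r}$,*

$$
F\circ(\Gamma^\top\Gamma-\Sigma)\lesssim r^{-1/2}\|F\| .
$$

*Proof.* We have $\Sigma-G^{-1}=\bar{\mathbb E}[(w\|b\|^2/R-1)yy^\top]$. By Lemma A.2, its spectral norm is at most $c\chi$. With Lemma A.1, this gives the first claim.

Let $\Gamma_{<u}$ be the sum of the first $u-1$ terms of $\Gamma$, and put $v_u=\Gamma_{<u}^\top b_u$. The columns of $\Gamma_{<u}$ are $\lesssim1$ and independent of $b_u$, so $|v_u|_\infty\lesssim1$. The martingale differences of $\Gamma^\top\Gamma-\Sigma$ are

$$
\frac{w_u}{\sqrt{Rs}}(v_uy_u^\top+y_uv_u^\top)+\frac1s\Big(\frac{w_u^2\|b_u\|^2}Ry_uy_u^\top-\Sigma\Big).
$$

Since $\|F\circ vy^\top\|\le|v|_\infty|y|_\infty\|F\|$, their entrywise products with $F$ are $\lesssim\|F\|((Rs)^{-1/2}+s^{-1})$. Apply (M2). ∎

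**Lemma A.5.** *Let $k,l\le k_0$ and $i\ne j$. For fixed $F\in[-1,1]^{R\times r}$ and $v\in[-1,1]^R$,*

$$
F\circ\xi^{\circ k}-m_kF\lesssim\sqrt{Rr}\,\chi,\qquad \sum_av_a(\xi_{ai}^k\xi_{aj}^l-m_km_l)\lesssim R\chi .
$$

*Proof.* We use Lindeberg's replacement argument. Fix $a$ and let $\zeta_u=w_ub_u(a)\,(y_u(i),y_u(j))$. These vectors are independent, centered, and $\lesssim1$. By Lemmas A.1 and A.2, their covariance is $I_2+O(\chi)$. Put $\omega_u=s^{-1/2}(\zeta_1+\dots+\zeta_u)$, so $\omega_u\lesssim1$.

Let $\phi$ be a bivariate monomial of bounded degree, and let $g\sim\mathcal N(0,I_2)$. Define $\phi_u(\omega)=\mathbb E\phi(\omega+\sqrt{1-u/s}\,g)$. These polynomials have bounded coefficients, and $\phi_{u-1}(\omega)=\mathbb E\phi_u(\omega+g/\sqrt s)$. Taylor expansion gives

$$
\phi_u(\omega_u)-\phi_{u-1}(\omega_{u-1})=\frac{\nabla\phi_u(\omega_{u-1})\cdot\zeta_u}{\sqrt s}+\frac{\langle\nabla^2\phi_u(\omega_{u-1}),\zeta_u\zeta_u^\top-I_2\rangle}{2s}+\text{a term}\lesssim s^{-3/2}.
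$$

The second terms have conditional means $\lesssim\chi/s$, and their centered parts sum to $\lesssim s^{-1/2}\le\chi$. Summing over $u$,

$$
\phi(\xi_{ai},\xi_{aj})-\mathbb E\phi(g)=s^{-1/2}\sum_u\nabla\phi_u(\omega_{u-1})\cdot\zeta_u+\text{a term}\lesssim\chi .
\tag{A.5}
$$

For the first claim, apply (A.5) to each entry with $\phi(\omega)=\omega_1^k$. The remainders have Frobenius norm $\lesssim\sqrt{Rr}\,\chi$. The main term is a martingale with differences

$$
Y_u=s^{-1/2}w_u\operatorname{diag}(b_u)\,F_u\operatorname{diag}(y_u),
$$

where $F_u$ is predictable and $|F_u|_\infty\lesssim1$. Thus $Y_u\lesssim\sqrt{Rr/s}\le\sqrt R$. For a unit vector $v'$,

$$
\mathbb E_{u-1}\|Y_u^\top v'\|^2=\frac1s\sum_j\mathbb E_{u-1}\big[w_u^2y_u(j)^2\langle b_u,v'\circ F_u(:,j)\rangle^2\big]\le\frac{cr}s|F_u|_\infty^2 .
$$

The same calculation on the other side gives $cR|F_u|_\infty^2/s$. So $\mathsf v\lesssim R$, and (M1) bounds the main term by $\sqrt R\le\sqrt{Rr}\,\chi$.

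For the second claim, multiply (A.5) by $v_a$ and sum over $a$. The remainders total $\lesssim R\chi$. The martingale differences have the form $s^{-1/2}w(y_i\langle b,v'\rangle+y_j\langle b,v''\rangle)$ with predictable $v',v''\lesssim\sqrt R$. By (M2), their sum is $\lesssim\sqrt R\le R\chi$. ∎

### A.4. Proof that the initial guesses meet the structural conditions

**Lemma A.6.** *For both random starts and for (3.1), solve $1$ has a good past with probability at least $1-r^{-K-1}$.*

*Proof.* **Gaussian start.** Consider the Walsh–Hermite orthonormal basis for polynomials of degree at most two in $R$ independent signs and $r$ independent normal variables. Evaluate it on the rows of $U$ and of an unnormalized initial factor.

Take any product of at most $q$ basis functions. Because $U$ has strength $2q$, the average of this product over rows has the same expectation as under the independent law. Its variance is $O(1/n)$. There are $R^{O(q)}$ such products. By Chebyshev's inequality, all the averages are within any prescribed power of $1/R$ of their expectations, with the required probability, once $c_0$ is large.

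Regularity now follows from hypercontractivity for independent signs and normal variables, and from the Gaussian fourth moment formula. We also get $|C_t|_\infty\le R^{-3}$ and $|W_t-I|_\infty\le R^{-3}$. These give the rest of (SC0)–(SC3).

**Range finder start.** Here $A_t=UC_t$, and $C_t$ is an $R\times r$ Gaussian matrix with normalized columns. Equivalently, $C_t=\Gamma_tD_t$, where $\Gamma_t$ has independent $\mathcal N(0,1/R)$ entries and $D_t$ is diagonal with $D_t=I+o(1)$. With overwhelming probability, (M1) and (M2) give (SC1), and (SC2) with $J'_t=0$.

Let $F=W_{-1}\circ\cdots\circ W_{1-d}-I$. It has zero diagonal, and $\|F\|\le L^c$ by (A.1). Given $F$, the matrix $F\circ\Gamma_0^\top\Gamma_0$ is a sum over the rows of $\Gamma_0$ of $R$ independent centered terms, each $\lesssim\|F\|/R$. So (M2) gives (SC3).

A monomial of nonzero parity has an odd exponent. Up to bounded column scaling, its entries are therefore independent, centered, and $\lesssim1$. Then (M1) and (M2) give the two parts of (SC0).

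**The start (3.1).** The matrices $C_{-1}$ and $C_0$ are orthogonal, so $G_1=I$, and they clearly satisfy (SC1) and (SC2). The random sign matrices are handled as above. So is (SC0) when one of them has an odd exponent.

Otherwise, each of $\Pi,\Pi'$ is a bounded diagonal matrix, a bounded multiple of $\xi_{-1}$, or a bounded multiple of $\xi_0$. Hence $\|\Pi\|=O(\sqrt R)$. If one of them is diagonal, then $\Pi^\top\Pi'$ has bounded entries. If neither is, equal parity forces both to be multiples of the same matrix, whose columns are orthogonal. ∎

### A.5. Main theorem

*Proof of Theorem 3.1.* Suppose that solve $t$ has a good past. We apply Lemmas A.3–A.5 to polynomially many matrices and vectors determined by that past. With overwhelming probability, all the resulting bounds hold with an extra factor $L^{1/4}$. This gives (SC5) and $|\xi|_\infty\le L^{1/4}$ at once. We verify the other conditions on this event.

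By (A.3), $\tilde C:=\sigma\hat B=\Gamma+S+V$, where

$$
V=\Gamma\big((I+\Lambda)^{-1}-I\big)=-\Gamma\Lambda+\Gamma\Lambda^2(I+\Lambda)^{-1}.
$$

Since $\operatorname{row}(\Gamma)\le L^{1/4}\rho$ and $\rho\alpha^2\le\mu$, Lemma A.3 gives

$$
\|V\|\le L\alpha,\qquad \operatorname{row}(V)\le\rho,\qquad |V|_\infty\le L\mu .
$$

**Conditions (SC1) and (SC4).** Lemma A.4 with $F=e_ie_j^\top$ gives $|\Gamma^\top\Gamma-\Sigma|_\infty\le Lr^{-1/2}$. So every column of $\Gamma$ has norm $1+o(1)$. By Lemma A.1, so does every column of $\tilde C$. Hence $C_t=\tilde CD_t$ with $D_t=I+o(1)$.

Now (SC4) holds with $E_t=V+S-\sigma P$. Adding the bounds for $\Gamma$, $S$, and $V$ gives the bounds in (SC1). The factor $A_t=UC_t$ is regular.

**Condition (SC2).** We have $\|\tilde C\|\le cL^d$, so $\|W_t\|\le L^{2d+2}$. Write

$$
\tilde C^\top\tilde C=\big[(\Gamma^\top\Gamma-\Sigma)+\Gamma^\top S+S^\top\Gamma+S^\top S\big]+\big[\Sigma+V^\top\tilde C+(\Gamma+S)^\top V\big].
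$$

The off-diagonal entries of the first bracket are at most $4L\nu$. Here we applied Lemma A.3 to the columns of $S$. The off-diagonal part of the second bracket has column norms at most $c\chi+cL^{d+1}\alpha$. Multiplying these two off-diagonal parts by $D_t$ on both sides gives $J_t$ and $J_t'$.

**Condition (SC3).** Let $F=W_{t-1}\circ\cdots\circ W_{t-d+1}-I$. This matrix is determined by the past, has zero diagonal, and satisfies $\|F\|\le L^{2d+2}$ by (A.1). Then

$$
G_{t+1}-I=D_t\Big(F\circ\big[(\Gamma^\top\Gamma-\Sigma)+(\Sigma-I)+\tilde C^\top(S+V)+(S+V)^\top\Gamma\big]\Big)D_t .
$$

Lemma A.4 bounds the contribution of the first term by $L^c\gamma$. The second and third terms have column norms at most $L^c\gamma$, and the fourth has row norms at most $L^c\gamma$. By (A.1), $\|G_{t+1}-I\|\le L^c\gamma\le1/10$.

Thus solve $t+1$ has a good past. Lemma A.6 and a union bound show that, with probability at least $1-r^{-K}$, all these events and the couplings of Lemma A.2 hold for every $t\le r^K$.

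**The fit.** The mean square entry of $\mathcal X$ is $R$, and that of $\mathcal X-\mathcal M_t$ is $\bar{\mathbb E}\|x-\hat Bz\|^2$. Since $b$ is orthogonal to $z$,

$$
\frac{\|\mathcal X-\mathcal M_t\|^2}{\|\mathcal X\|^2}=\Big(1-\frac{\|SG^{1/2}\|_F^2}s\Big)+\frac{\|(\Gamma+V)G^{1/2}\|_F^2}s .
$$

The term in parentheses is the optimal value of the subproblem. It equals $1-o(r/s)$, because $\operatorname{col}(S)=o(1)$. The columns of $\Gamma+V$ have norm $1+o(1)$ and $\|G-I\|\le1/10$, so the last term lies between $0.8\,r/s$ and $1.2\,r/s$. This proves claims 1 and 2. Claim 3 follows from $|C_t|_\infty\le8L\nu\le r^{-\eta/4}$. ∎

## Appendix B. Proof of Theorem 3.2

We compare CP-ALS with $r$ independent power iterations, each of which selects one component, as in [23]. Symbols introduced here are local to this appendix. Constants depend only on $d$, and $Q$ denotes a quantity $(r\log R)^{O(1)}$ that may change between occurrences. Every event used below has probability $1-o(1)$.

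### B.1. Independent power iterations

For either start, $U^\top A_{k-d}$ is, before normalization, a multiple of a standard Gaussian matrix $g_k\in\mathbb R^{R\times r}$. These matrices are independent for $k=1,\dots,d$.

Define $f_t\in\mathbb N^d$ by $f_{k-d}=e_k$ and $f_t=f_{t-1}+\dots+f_{t-d}$. The polynomial $x^d-x^{d-1}-\dots-1$ has one simple root $\lambda>1$, and its other roots lie in the open unit disc [19]. Every coordinate of $f_t$ tends to infinity. Hence $f_t=c\lambda^tv+O(1)$ for a positive vector $v$ with $\sum_kv_k=1$.

Set $\omega_t=\min_kf_t(k)/v_k$. This sequence is nondecreasing, and $\max_kf_t(k)/v_k\le\omega_t+c$. Let $T$ be the first time with $\omega_{T-d}\ge\log^4R$, so $T=O(\log\log R)$.

Let $h_{aj}=\sum_kv_k\log|g_k(a,j)|$. Let $a_j$ maximize $h_{aj}$ over $a$, with maximum $h_j^*$. Define

$$
\psi_t(a,j)=\prod_k\big(g_k(a,j)/g_k(a_j,j)\big)^{f_t(k)} .
$$

Then $\psi_t=\psi_{t-1}\circ\cdots\circ\psi_{t-d}$ and $\psi_t(a_j,j)=1$.

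**Lemma B.1.** *There is a deterministic nonincreasing sequence $b_t\in[1,\sqrt R]$ such that, with probability $1-o(1)$, the following hold for all $t\le T$.*

1. *$|\psi_t|_\infty\le\log^cR$, and each column of $\psi_t$ has norm in $[b_t/Q,\,Qb_t]$.*
2. *Distinct columns of $\psi_t$ have cosine at most $QR^{-1/2}$ in absolute value.*
3. *The $a_j$ are distinct. For all but $o(r)$ indices $j$, we have $\|\psi_t(:,j)-e_{a_j}\|\le1/R$ whenever $t\ge T-d$.*

*Proof.* We may assume that all $|g_k(a,j)|\le c\sqrt{\log R}$, that all $h_j^*\ge0$, and that at least half of the $h_{aj}$ in each column exceed $-c$. The first two assumptions imply $|g_k(a_j,j)|\ge\log^{-c}R$. So each ratio in the definition of $\psi_t$ is at most $\log^cR$ in absolute value. Comparing $f_t$ with $\omega_tv$ and with $(\omega_t+c)v$ gives

$$
e^{(\omega_t+c)(h_{aj}-h_j^*)}\log^{-c}R\le|\psi_t(a,j)|\le e^{\omega_t(h_{aj}-h_j^*)}\log^cR .
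\tag{B.1}
$$

This bounds $|\psi_t|_\infty$. It also shows that $\|\psi_t(:,j)\|^2$ is within a factor $\log^cR$ of

$$
\Phi_j=\sum_ae^{2\omega_t(h_{aj}-h_j^*)} .
$$

For the lower bound, keep the larger half of the terms, for which $h_{aj}-h_j^*\ge-c\log\log R$.

Next we compare the $\Phi_j$ across columns. The logarithm of the absolute value of a normal variable has a log-concave density. Log-concavity passes to convolutions and to tail functions [21]. Hence $h_{aj}=\Psi(\zeta_{aj})$, where the $\zeta_{aj}$ are independent standard exponential variables and $\Psi$ is increasing, concave, and differentiable.

Put $\zeta_0=\log(R/\log^2R)$. We may assume that every column maximum $\zeta_j^*$ lies in $[\zeta_0,\ \zeta_0+\log(r\log^3R)]$. Then

$$
\Phi_j\le\tilde\Phi_j:=\sum_a\min\{1,e^{2\omega_t(h_{aj}-\Psi(\zeta_0))}\}.
$$

Define $b_t^2=\mathbb E\tilde\Phi_j\in[\log^2R,\,R]$, which is nonincreasing in $t$. By Chernoff's inequality, all $\tilde\Phi_j$ are within a factor two of $b_t^2$. For a lower bound on $\Phi_j$ there are two cases.

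- If $2\omega_t\Psi'(\zeta_0)\le1$, concavity gives $2\omega_t(h_j^*-\Psi(\zeta_0))\le\zeta_j^*-\zeta_0$. So $\Phi_j\ge\tilde\Phi_j/(r\log^3R)$.
- Otherwise, concavity gives $b_t^2\le R\,\mathbb E\min\{1,e^{\zeta-\zeta_0}\}=(1+\zeta_0)\log^2R$, while $\Phi_j\ge1$.

This proves part 1.

Since $f_t\equiv\mathsf p_t\ne0\pmod2$, the columns of $\psi_t$ are multiples of independent vectors with independent, identically distributed, symmetric entries. Each squared cosine therefore has mean $1/R$. Markov's inequality gives part 2.

The $a_j$ are independent and uniform, so they are distinct except with probability $r^2/R$. For a standard normal $g$,

$$
\Pr(|g|>e^x)^d\le\Pr(h_{aj}>x)\le d\Pr(|g|>e^x).
$$

Thus $\Psi(\zeta)=\frac12\log\zeta+O(1)$ for large $\zeta$, and concavity yields $\Psi'(\zeta)\ge1/(c\zeta)$. The two largest $\zeta_{aj}$ in a column differ by a standard exponential variable. So in all but $o(r)$ columns, the two largest $h_{aj}$ differ by at least $1/(c\log^2R)$. Part 3 follows from (B.1). ∎

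### B.2. Comparison with CP-ALS

Scale the initial columns so that $C_t=U^\top A_t/n$ equals $\psi_t$ for $t\le0$. Scale each update $P_tG_t^{-1}$ by the diagonal of $G_t$. The iteration becomes $C_t=P_t(I+Y_t)^{-1}$, where $Y_t$ has zero diagonal and

$$
Y_t(i,j)=\prod_{k=1}^d\frac{W_{t-k}(i,j)}{W_{t-k}(i,i)}\qquad(i\ne j).
$$

Let $\varepsilon_t=\max_{t'\le t}\operatorname{col}(C_{t'}-\psi_{t'})$, so $\varepsilon_0=0$. Suppose that $\varepsilon_{t-1}\le R^{-1/4}$. We claim that every ratio in $Y_t(i,j)$ has absolute value at most $Q(R^{-1/2}+R^{-1/4}/b_t)$.

For a factor in $\operatorname{range}(U)$, we have $W=C^\top C$, and the claim follows from Lemma B.1 and $b_{t-k}\ge b_t$. For an initial Gaussian factor, the cosines between columns are at most $R^{-3}$ by the proof of Lemma A.6, and the column scales differ by at most $\log^cR$.

If $K_d$ is large, each ratio is at most one. Keeping two of them and using $1\le b_t\le\sqrt R$,

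$$
\|Y_t\|\le Q\big(R^{-1}+R^{-1/2}b_t^{-2}\big)\le QR^{-1/2}/b_t\le1/2 .
$$

Telescoping gives $\operatorname{col}(P_t-\psi_t)\le\varepsilon_{t-1}\log^cR$, and so $\|P_t\|\le Qb_t$. Therefore

$$
\varepsilon_t\le\varepsilon_{t-1}\log^cR+QR^{-1/2}.
$$

Over $T=O(\log\log R)$ steps, this gives $\varepsilon_T\le r^cR^{-1/2+o(1)}\le R^{-1/4}$ when $K_d$ is large. This closes the induction.

By part 3 of Lemma B.1, there are $r'=(1-o(1))r$ indices $j$ for which column $j$ of each of $C_{T-1},\dots,C_{T-d}$ equals $e_{a_j}+O(R^{-1/4})$. All these factors lie in $\operatorname{range}(U)$. In solve $T$, consider the candidate that places $u_{a_j}$ in these columns and zero in the others. Since the $a_j$ are distinct, its mean square error is $R-r'+O(rR^{-1/2})$.

The exact solve does at least as well as this candidate, and later solves cannot increase the error. Dividing by the mean square $R$ of $\mathcal X$ proves the theorem. ∎
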